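# Sparse Linear Models with Non-Sparse Endogeneity: The Control Function Lasso with Many Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control function Lasso for sparse linear models in which the number of endogenous regressors may exceed the sample size $n$. The estimator regresses the outcome on the regressors and on their first-stage residuals, with an $l_1$-penalty on each block. It was proposed for models in which only a few residuals matter. I ask what happens when arbitrarily many matter, so that the control function itself may be impossible to estimate.

The answer depends on the ratio $\rho$ of the penalty on the regressors to the penalty on the residuals. Let $k_1$ and $k_2$ be the sparsity levels of the first-stage and main equations. For $\rho>1$, the endogeneity needs no sparsity at all. With regressor-specific instruments that are independent of the errors, and a split sample, the $l_2$-error is at most of order $\sqrt{(k_1+k_2)/n}$ up to a logarithm. It can be of smaller order than the error of the oracle instrumental variables estimator. For $\rho=1$, the original proposal, the worst-case error under the best standard tuning is of exact order $(k_2/n)^{1/4}$ when the first stage is known. For $\rho<1$, no fixed standard tuning gives uniform consistency. Variable selection has a second sharp threshold, $\rho=(2-\phi)/\phi$, where $\phi$ is the mutual incoherence margin of the instrumented regressors.

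## 1 Introduction

This paper concerns estimation and selection by control functions when there are very many endogenous regressors. The model is the triangular system of Zhu (2013):
$$y_i=x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
$$x_{ij}=z_{ij}^T\pi_j^*+\eta_{ij},\qquad j=1,\dots,p. \tag{2}$$
Regressor $j$ has its own vector $z_{ij}$ of at most $d$ instruments. Each $\pi_j^*$ has at most $k_1$ non-zero entries, and $\beta^*$ has at most $k_2$, with $k_1,k_2\ge1$. Both $p$ and $d$ may exceed $n$. Write $z_i$ for the stacked vector $(z_{i1},\dots,z_{ip})$ and $L=\log\max(n,p,d)$.

**Assumption 1.1**: The vectors $(z_i,\eta_i,\epsilon_i)$ are i.i.d. with mean zero, and $z_i$ is uncorrelated with $(\eta_i,\epsilon_i)$.

The best studied estimator for this model is the two-stage Lasso, which regresses $y$ on the fitted regressors $\hat X$. Zhu (2013, Theorem 3.3) bounds its $l_2$-error at the order $|\beta^*|_1\sqrt{k_1k_2L/n}$. The two sparsity levels also multiply in the bounds of Lin, Feng, and Li (2015). Zhu (2018) and Gold, Lederer, and Tao (2020) give refinements and inference. Other methods work directly with the moments $\mathbb E(z_i\epsilon_i)=0$ (Gautier and Tsybakov, 2011; Fan and Liao, 2014; Belloni, Hansen, and Newey, 2022). In all of these methods, the whole of $\epsilon_i$ acts as noise.

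The classical alternative is to control for the first-stage errors. Project $\epsilon_i$ on them:
$$\epsilon_i=\eta_i^T\alpha^*+\xi_i,\qquad \mathbb E(\eta_i\xi_i)=0. \tag{3}$$
With a few common instruments, least squares of $y$ on $X$ and the residuals $\hat\eta=X-\hat X$ reproduces two-stage least squares (Hausman, 1978). Zhu (2013, Section 5) points out that regularization breaks this identity, and proposes the case $\rho=1$ of the program
$$(\hat\beta,\hat\alpha)\in\arg\min_{\beta,\alpha\in\mathbb R^p}\ \frac1{2n}|y-X\beta-\hat\eta\alpha|_2^2+\lambda\big(\rho|\beta|_1+|\alpha|_1\big),\qquad\lambda>0. \tag{4}$$

The proposal presumes that $\alpha^*$ is exactly or approximately sparse. Standard Lasso theory presumes the same, since it charges for estimating both blocks. But a model with few causal effects can have widespread confounding. In Zhu's own simulations, all $p$ entries of $\alpha^*$ have the same size. If their signs are unknown and $p/n\to\infty$, such a vector cannot be estimated consistently.

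*Does a regularized control function have to be estimable in order to remove endogeneity?* It does not, provided that it is penalized less than the regressors. The table gives the worst-case $l_2$-error of $\hat\beta$ over $|\alpha^*|_2\le1$, under the assumptions of Theorem 3.1. It leaves out first-stage error, takes $p\ge n\gtrsim k_2L^2$, and uses the best fixed $\lambda$ in the standard range $\lambda\gtrsim\sqrt{L/n}$.

| Penalty ratio | Worst-case error |
|---|---|
| $\rho>1$ | at most of order $\sqrt{k_2L/n}$, as without endogeneity |
| $\rho=1$ | exactly of order $(k_2/n)^{1/4}$ |
| $\rho<1$ | bounded away from zero |

The original proposal therefore lies on a phase boundary. For $\rho>1$, the full bound with a split-sample Lasso first stage is
$$\big(\sigma_m\sqrt{k_2}+\sigma_\epsilon\sqrt{k_1}\big)\sqrt{L/n}.$$
Here $\sigma_\epsilon$ is the scale of $\epsilon_i$, and $\sigma_m\le\sigma_\epsilon$ is the scale that remains after the best $m\asymp n/L$ first-stage errors are partialled out. This improves on the two-stage bound above in three ways: the sparsity levels add, the factor $|\beta^*|_1$ disappears, and the noise multiplying $\sqrt{k_2}$ is reduced. It also uses stronger assumptions, notably independence of instruments and errors. Under the assumptions of Zhu's Theorem 3.2, I prove consistency at a slower rate. I know of no earlier analysis of (4) with non-sparse $\alpha^*$.

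Several ideas from other settings are related. Wager, Du, Taylor, and Tibshirani (2016) show that regression adjustments in randomized experiments can be valid without a correct regression. Celentano and Montanari (2021) study a scalar coefficient when the nuisance parameters cannot be estimated accurately. Fan, Tang, and Shi (2012) estimate structural parameters consistently while penalized incidental parameters are not. Chernozhukov, Hansen, and Liao (2017) and Ćevid, Bühlmann, and Meinshausen (2020) treat a sparse vector plus a dense one, with bounds that pay for the dense part. What is special about (4) is that each control $\hat\eta_j$ is a component of the regressor $x_j$. The two compete for the same variation, and this produces the thresholds.

Section 2 fixes notation and explains the mechanism. Section 3 gives the estimation and selection results. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendix (Section 6).

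## 2 Background, notation and definitions

**Notation.** The $l_q$-norm of a vector $v$ is $|v|_q$, its support is $J(v)$, and $|v|_0=|J(v)|$. For $a,b\in\mathbb R^n$, put $\langle a,b\rangle_n=a^Tb/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. For a matrix, $|\cdot|_\infty$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. Let $x^*_{ij}=z_{ij}^T\pi_j^*$ and $\hat x_{ij}=z_{ij}^T\hat\pi_j$. The matrices $X,X^*,\hat X,\eta,Z,Z_j$ have one row per observation. Set
$$K=J(\beta^*),\qquad \Sigma=\mathrm{cov}(x_i^*),\qquad\Sigma_\eta=\mathrm{cov}(\eta_i),\qquad \nu=\sqrt{L/n},\qquad\mu=\rho\lambda.$$

**Definition 1**: For a centered random variable $W$, let $\sigma(W)$ be the smallest $\sigma\ge0$ such that $\mathbb Ee^{tW}\le e^{\sigma^2t^2/2}$ for all $t$. For a random vector, $\sigma(W)=\sup_{|u|_2=1}\sigma(u^TW)$. Write $\sigma_\epsilon=\sigma(\epsilon_i)$.

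**Definition 2**: The noise level after $m$ controls is $\sigma_m=\inf_{|a|_0\le m}\sigma(\epsilon_i-\eta_i^Ta)$.

For Gaussian variables, $\sigma(\cdot)$ is the standard deviation. In all cases $\sigma_m\le\sigma_0=\sigma_\epsilon$.

I use the following standard facts about a Lasso with columns $w_j$ and penalty weights $\lambda_j>0$. All solutions have the same residual $r$. It is the Euclidean projection of the response onto the polytope $\{r:|\langle w_j,r\rangle_n|\le\lambda_j\text{ for all }j\}$. A coefficient vector is a solution if and only if its residual lies in this polytope and each non-zero coefficient has sign $\langle w_j,r\rangle_n/\lambda_j$.

The usual analysis would compare $(\hat\beta,\hat\alpha)$ with $(\beta^*,\alpha^*)$. I compare it with $(\beta^*,\tilde\alpha)$, where $\tilde\alpha$ is an infeasible Lasso of the structural error on the first-stage errors:
$$\tilde\alpha\in\arg\min_a\ \tfrac12\|\epsilon-\eta a\|_n^2+\lambda|a|_1,\qquad\tilde\xi=\epsilon-\eta\tilde\alpha. \tag{5}$$
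Although $\tilde\alpha$ may be far from $\alpha^*$, it makes every regressor nearly exogenous.

**Proposition 2.1.** Suppose that Assumption 1.1 holds, $z_i$ is independent of $(\eta_i,\epsilon_i)$, and $\max_j\sigma(x^*_{ij})\le B$. With probability at least $1-2/n$,
$$|X^T\tilde\xi/n|_\infty\le\lambda+2B\nu\|\tilde\xi\|_n.$$

**Proof.** Optimality in (5) gives $|\eta^T\tilde\xi/n|_\infty\le\lambda$. Given $(\eta,\epsilon)$, each entry of $X^{*T}\tilde\xi/n$ is sub-Gaussian with parameter at most $B\|\tilde\xi\|_n/\sqrt n$. Apply a union bound and use $X=X^*+\eta$. $\square$

The penalty on $\beta$ has to dominate this score. Its leading term is $\lambda$ with coefficient exactly one, which explains the critical value $\rho=1$.

## 3 High-dimensional control function estimation

Fix $B\ge1$. The positive constants $c$, $C$ and $A$ depend only on $B$ and $\rho$, and in Section 3.2 also on $\phi$. "With high probability" means with probability at least $1-C/n$. Conclusions apply to every solution of (4).

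**Assumption 3.1**: $\sigma(x_i^*)\le B$, $\max_j\sigma(\eta_{ij})\le B$, $\lambda_{\min}(\Sigma)\ge1/B$, and $0<\sigma_\epsilon<\infty$.

### 3.1 Estimation consistency without sparse endogeneity

**Assumption 3.2**: $z_i$ is independent of $(\eta_i,\epsilon_i)$, $\sigma(z_i)\le B$, and $\lambda_{\min}(\Sigma_\eta)\ge1/B$.

**Assumption 3.3**: $\sigma(\eta_i)\le B$.

**Assumption 3.4**: For a number $\omega\ge0$, one of the following holds.

(a) $\max_j|\hat\pi_j-\pi_j^*|_1\le\omega$ with high probability.

(b) The $\hat\pi_j$ come from an independent sample, and $\max_j|\hat\pi_j-\pi_j^*|_2\le\omega$ with high probability.

**Remarks**

None of these assumptions restricts the support or the decay of $\alpha^*$.

The bound on $\sigma(z_i)$ limits the dependence between the instruments of different equations. It is a slightly stronger form of Assumption 3.4 in Zhu (2013). It excludes an instrument list shared by all $p$ equations, a case covered by Theorem 3.3. Assumption 3.3 excludes strong factors in the first-stage errors, a case covered by Theorem 3.2.

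Suppose that each $\mathrm{cov}(z_{ij})$ has smallest eigenvalue bounded below and that $k_1\nu^2$ is small. Then the equation-by-equation Lasso satisfies Assumption 3.4(a) with $\omega\asymp k_1\nu$. If it is fitted on a separate half of the data, it satisfies Assumption 3.4(b) with $\omega\asymp\sqrt{k_1}\,\nu$ (see Bickel, Ritov, and Tsybakov, 2009). The first stage need not select the right instruments.

**Theorem 3.1** (Upper bound on the $l_2$-error): Suppose Assumptions 1.1 and 3.1–3.4 hold, and fix $\rho\ge1$. Suppose that, for some integer $m\ge0$,
$$\nu\sqrt{k_2+m}+\omega\le1/A,\qquad\lambda\ge A\nu(\sigma_m+\omega\sigma_\epsilon). \tag{6}$$
Then, with high probability,
$$|\hat\beta-\beta^*|_2\le\begin{cases}C\big(\sqrt{k_2}\,\lambda+\omega\sigma_\epsilon\big)&\text{if }\rho>1,\\[4pt]C\Big(\sqrt{k_2}\,\lambda+\omega\sigma_\epsilon+\dfrac{\sigma_\epsilon^2}{\lambda\sqrt n}\Big)&\text{if }\rho=1.\end{cases}$$

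The proof is in Section 6.2.

Take $\rho>1$, a split-sample Lasso first stage, and the smallest $\lambda$ allowed by (6). As soon as $n\gtrsim(k_1+k_2+m)L$,
$$|\hat\beta-\beta^*|_2\lesssim\sigma_m\sqrt{\frac{k_2L}n}+\sigma_\epsilon\sqrt{\frac{k_1L}n}. \tag{7}$$
Without sample splitting, $k_1$ is replaced by $k_1^2$. The choice $m=0$ is always available, and it requires only an upper bound on $\sigma_\epsilon$ for tuning.

The model contains the exogenous Gaussian regression with noise level $\sigma_m$. Hence no estimator can improve the first term of (7) beyond replacing $L$ by $\log(ep/k_2)$ (Raskutti, Wainwright, and Yu, 2011). I do not claim that the second term is optimal.

Bound (7) can also beat an oracle. In a Gaussian model with $|K|=k_2$, the estimator $(X_K^{*T}X_K)^{-1}X_K^{*T}y$ knows the support and the optimal instruments. Its error is of order $\sigma_\epsilon\sqrt{k_2/n}$. The right side of (7) is of smaller order whenever
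$$\big(\sigma_m^2/\sigma_\epsilon^2+k_1/k_2\big)L\to0.$$
The gain has the same source as in three-stage least squares (Zellner and Theil, 1962): the errors of the other equations predict $\epsilon_i$. Program (4) obtains it without inverting a $p\times p$ error covariance matrix.

For $\rho=1$, the last term in Theorem 3.1 changes the rate. When $n\gtrsim k_2L^2$, the best choice is $\lambda\asymp\sigma_\epsilon(k_2n)^{-1/4}$, which gives
$$|\hat\beta-\beta^*|_2\lesssim\sigma_\epsilon\big\{(k_2/n)^{1/4}+\omega\big\}. \tag{8}$$
Section 4 shows that the fourth root cannot be avoided.

The proof of Theorem 3.1 counts the controls that are nearly active in (5). With strong factors in $\eta_i$, all $p$ of them can be nearly active. The next result handles this by bounding the degrees of freedom of the fitted control function instead.

**Theorem 3.2** (Strongly dependent first-stage errors): Suppose Assumptions 1.1, 3.1, 3.2 and 3.4(b) hold. Let $(z_i,\eta_i,\epsilon_i)$ be jointly Gaussian, with $\sigma(\xi_i)\ge\sigma_\epsilon/B$ in (3). Fix $\rho>1$. If $\nu\sqrt{k_2}+\omega\le1/A$ and $\lambda\ge A\nu\sigma_\epsilon$, then with high probability
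$$|\hat\beta-\beta^*|_2\le C\big(\sqrt{k_2}\,\lambda+\omega\sigma_\epsilon\big).$$

No bound on the largest eigenvalue of $\Sigma_\eta$ is needed here. If only consistency is wanted, Assumption 3.2 and normality can be dropped too.

**Theorem 3.3** (Consistency under orthogonality alone): Suppose Assumptions 1.1 and 3.1 hold. Suppose that $\max_j\|\hat X_j-X_j^*\|_n\le\delta$ with high probability, where $\delta\ge\nu$. Fix $\rho>1$. If $k_2\delta\le1/A$ and $\lambda\ge A\sigma_\epsilon\sqrt\delta$, then with high probability
$$|\hat\beta-\beta^*|_2\le C\sqrt{k_2}\,\lambda.$$

The proofs of Theorems 3.2 and 3.3 are in Section 6.3.

Theorem 3.3 allows shared instruments, heteroskedastic non-Gaussian errors, any $\Sigma_\eta$, and a first stage fitted on the same sample. A Lasso first stage has $\delta\asymp\sqrt{k_1}\,\nu$, so for bounded $\sigma_\epsilon$ consistency follows from $k_1k_2^2L=o(n)$. The sufficient conditions stated for the two-stage Lasso in Zhu (2013, Theorems 3.2 and 3.3) are $k_1^2k_2^3L=o(n)$ and $k_1k_2^3L=o(n)$.

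### 3.2 Variable-selection consistency

Mutual incoherence for the joint design $[X,\eta]$ is not a usable condition. Suppose that the $x^*_{ij}$ are mutually uncorrelated, that $\beta_j^*=0$, and that $\alpha_j^*\ne0$. Then the regression of $x_{ij}$ on the active columns has coefficient exactly one on $\eta_{ij}$, so strict incoherence fails. With a suitable ratio $\rho$, incoherence of $X^*$ alone is enough. Let $K\neq\emptyset$ and $\Gamma=\Sigma_{K^cK}\Sigma_{KK}^{-1}$.

**Assumption 3.5**: $\|\Gamma\|_\infty\le1-\phi$ for some $\phi\in(0,1]$.

This is Assumption 3.7 of Zhu (2013). The scaling conditions are
$$\sqrt{k_2}\,\big(\omega+\nu\sqrt{k_2}\big)\le1/A,\qquad\lambda\ge A\sigma_\epsilon\big(\omega+\nu\sqrt{k_2}\big). \tag{9}$$

**Theorem 3.4** (Selection consistency): Suppose Assumptions 1.1 and 3.1–3.5 and condition (9) hold. Fix $\rho>(2-\phi)/\phi$. With high probability:

(a) $J(\hat\beta)\subseteq K$;

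(b) $|\hat\beta-\beta^*|_\infty\le(\rho+2)\lambda\|\Sigma_{KK}^{-1}\|_\infty$;

(c) if $\min_{j\in K}|\beta_j^*|$ exceeds the bound in (b), then $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta^*)$.

The threshold is sharp in every design.

**Theorem 3.5** (Necessity of the ratio condition): Let $(z_i,\eta_i)$ and the first stage satisfy the parts of Assumptions 1.1 and 3.1–3.4 that concern them. Suppose $K^c\ne\emptyset$ and $\|\Gamma\|_\infty=1-\phi$ with $\phi\in(0,1]$. Fix $0<\rho<(2-\phi)/\phi$.

There are a sign vector $s\in\{\pm1\}^K$ and a unit vector $\alpha^*$ with $|K|+1$ non-zero entries for which the following holds. Let $\epsilon_i=\eta_i^T\alpha^*+\xi_i$, with $\xi_i$ an independent standard normal variable, and let $\mathrm{sign}(\beta_K^*)=s$. If (9) holds and $\lambda\le1/(Ak_2)$, then with high probability no solution has $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta^*)$, however large the entries of $\beta_K^*$ are.

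The proofs of Theorems 3.4 and 3.5 are in Section 6.4.

With a Lasso first stage, (9) requires $n\gtrsim k_2(k_1^2+k_2)L$, or $n\gtrsim k_2(k_1+k_2)L$ with sample splitting. When $L\asymp\log p$, these are smaller by a factor $k_2$ than the conditions in Theorems 3.7 and 3.8 of Zhu (2013), which assume less about the errors. Theorem 3.5 shows that equal penalties can fail whenever $0<\|\Gamma\|_\infty<1$, even with sparse $\alpha^*$.

## 4 Lower bounds in the simulation design

No Monte Carlo experiments are reported here. Instead I analyze a variant of the baseline design of Zhu (2013, Section 4) in which $N$ of the irrelevant regressors are endogenous.

**Design $\mathcal D(k,N)$.** All coordinates of $z_i$, $\eta_i$ and $\xi_i$ are independent standard normal, and $|\pi_j^*|_2=1$. The sets $K$ and $\mathcal N$ are disjoint, with sizes $k$ and $N$. The parameters are $\beta^*=1_K$ and $\alpha^*=N^{-1/2}1_{\mathcal N}$.

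Assumptions 1.1 and 3.1–3.3 hold with $B=1$ and $\sigma_\epsilon=\sqrt2$.

**Theorem 4.1** (Lower bounds for $\rho\le1$): Fix $\rho\in(0,1]$ and let $p\ge n\ge A^4k_2L^2$. Suppose Assumption 3.4 holds with $\omega\le1/A$. In case 3.4(a), suppose that each $\hat\pi_j$ is computed from $(X_j,Z_j)$ alone.

(a) There is an $N\asymp\sqrt{k_2n}$ such that in $\mathcal D(k_2,N)$, with high probability,
$$|\hat\beta-\beta^*|_2\ge c\,(k_2/n)^{1/4}-C\omega\qquad\text{simultaneously for all }\lambda\ge A\nu.$$
If the regressors and residuals outside $K\cup\mathcal N$ are deleted, the bound holds simultaneously for all $\lambda>0$.

(b) If $\rho<1$, then for every $\lambda\ge A\nu$ there is an $N$ such that, in $\mathcal D(1,N)$, $|\hat\beta-\beta^*|_2\ge c$ with probability at least $0.9$.

The proof is in Section 6.5.

Part (a) matches (8). It covers any data-driven choice of $\lambda$ in the stated range. Both parts allow $\omega=0$, so the loss is not caused by first-stage estimation.

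The cause is visible in the optimality conditions. Let $r$ be the residual of (4). If $\hat\alpha_j>0$, then $\langle\hat\eta_j,r\rangle_n=\lambda$, and so
$$\langle\hat X_j,r\rangle_n\le(\rho-1)\lambda.$$
The left side is a sample instrumental variables moment, which ought to fluctuate around zero. For $\rho>1$ it has room to do so. For $\rho=1$ it is forced to be non-positive, which moves $\hat\beta_j$ by about $n^{-1/2}$ for a fixed fraction of the active controls. For $\rho<1$ it is forced below zero by a multiple of $\lambda$. As many as order $\lambda^{-2}$ controls can be active, which accounts for the errors $1/(\lambda\sqrt n)$ and $c$.

## 5 Conclusion and extensions

A regularized control function can remove endogeneity without being sparse or estimable. It needs to be penalized less than the regressors it controls for. The critical ratio is $1$ for estimation and $(2-\phi)/\phi$ for selection. Three matters are left for further work.

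***Standardization.*** Suppose that all first-stage equations have the same variances and the same population $R^2$. Rescaling the columns of $[X,\eta]$ to unit variance then turns equal penalties into $\rho=(1-R^2)^{-1/2}$. This is on the favorable side for estimation, but it approaches the boundary as the instruments weaken. The constants in this paper are not uniform in that limit.

***Shared instruments and heteroskedasticity.*** Theorem 3.3 gives consistency in these cases, at a slower rate than (7). I do not know the exact rate there.

***Tuning.*** The constant $A$ is not calibrated for practice, and the full gain in (7) requires knowing the order of $\sigma_m$. A self-normalized version of (4) might adapt to it. Also, for $p\ge n$, the lower bounds do not cover penalty levels below $A\nu$.

## 6 Appendix: Proofs

The constants $c$ and $C$ may change from line to line and never depend on $A$, which is chosen last and large. Every theorem implies $\nu\le1/A$, so $n$ is large. Put
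$$\Delta=\hat X-X^*,\qquad|\theta|_*=|\theta|_2+\nu|\theta|_1,$$
so that $\hat\eta=\eta-\Delta$. Under Assumption 3.4(b), I condition on a first stage that satisfies the stated bound.

### 6.1 Lemmas 6.1–6.2

**Lemma 6.1**: Let $G\in\mathbb R^{n\times q}$, with $\log q\le2L$, have i.i.d. centered rows $G_i$ with covariance $\Sigma_G$. The following hold with high probability.

(i) If each coordinate of $G_i$ has sub-Gaussian parameter at most $C$, then $|G^TG/n-\Sigma_G|_\infty\le C\nu$.

(ii) If $\sigma(G_i)\le C$, then $\|G\theta\|_n\le C|\theta|_*$ for all $\theta$. If also $\lambda_{\min}(\Sigma_G)\ge c$, then $|\theta|_2\le C(\|G\theta\|_n+\nu|\theta|_1)$ for all $\theta$.

**Remark.** Part (i) is Bernstein's inequality with a union bound. Part (ii) follows from Lemmas 12 and 15 of Loh and Wainwright (2012). For any fixed $\varepsilon>0$, they give $|\theta^T(G^TG/n-\Sigma_G)\theta|\le\varepsilon|\theta|_2^2+C_\varepsilon\nu^2|\theta|_1^2$ for all $\theta$, with probability at least $1-2e^{-c_\varepsilon n}$.

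Under Assumptions 3.1–3.4, with high probability, for all $v,w\in\mathbb R^p$,
$$|v|_2+|w|_2\le C\big\{\|X^*v+\eta w\|_n+\nu(|v|_1+|w|_1)\big\}, \tag{10}$$
$$\|\eta w\|_n\le C|w|_*,\qquad\|\Delta w\|_n\le C\omega|w|_*. \tag{11}$$
The first two bounds are Lemma 6.1(ii) for $[X^*,\eta]$. For the last, write $\Delta w=Z\theta$, where $\theta$ stacks the vectors $w_j(\hat\pi_j-\pi_j^*)$. In case 3.4(a), $|\theta|_*\le\omega|w|_*$, and the lemma applies to $Z$. In case 3.4(b), the rows of $\Delta$ are i.i.d. with sub-Gaussian parameter at most $B\omega$, and it applies to $\Delta/\omega$.

For the Lasso (5), define
$$g=\frac{\eta^T\tilde\xi}{n\lambda},\qquad T=\{j:|g_j|>1/2\},\qquad\zeta=\frac{X^{*T}\tilde\xi}n.$$
Then $|g|_\infty\le1$, $g^T\tilde\alpha=|\tilde\alpha|_1$, and $J(\tilde\alpha)\subseteq T$. The bound on $|T|$ below adapts the familiar bound on the size of the Lasso support (Bickel, Ritov, and Tsybakov, 2009).

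**Lemma 6.2**: Under Assumptions 1.1 and 3.1–3.4 and condition (6), with high probability:

(i) $\|\tilde\xi\|_n\le C\sigma_\epsilon$ and $\nu\|\tilde\xi\|_n\le C\lambda/A$;

(ii) $\sqrt{|T|}\le C\|\tilde\xi\|_n/\lambda$, $\ \nu\sqrt{|T|}\le C/A$, and $|\tilde\alpha|_*\le C\sigma_\epsilon$;

(iii) $|\zeta|_\infty\le C\lambda/A$, $\ |\Delta^T\tilde\xi/n|_\infty\le C\omega\nu\|\tilde\xi\|_n$, and $|\zeta_T|_2\le C\{\sigma_\epsilon^2/(\lambda\sqrt n)+\lambda\}$.

**Proof.** (i) Comparison with $a=0$ gives $\|\tilde\xi\|_n\le\|\epsilon\|_n\le C\sigma_\epsilon$. Next fix an $m$-sparse $a$ with $\sigma(\epsilon_i-\eta_i^Ta)\le\sigma_m+\lambda$. Put $b=\epsilon-\eta a$ and $h=\tilde\alpha-a$, so that $\eta h=b-\tilde\xi$. With high probability, $\|b\|_n\le C(\sigma_m+\lambda)$. We have
$$\|\tilde\xi\|_n^2=\langle\tilde\xi,b\rangle_n-\lambda g^Th\le\|\tilde\xi\|_n\|b\|_n+\lambda\big(|a|_1-|\tilde\alpha|_1\big).$$
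By (10) and $\nu\sqrt m\le1/A$,
$$|a|_1-|\tilde\alpha|_1\le2\sqrt m\,|h|_2-|h|_1\le C\sqrt m\,\|\eta h\|_n\le C\sqrt m\,\big(\|\tilde\xi\|_n+\|b\|_n\big).$$
Hence $\|\tilde\xi\|_n\le C(\|b\|_n+\lambda\sqrt m)$. Multiply by $\nu$ and use (6).

(ii) Let $w$ equal $\mathrm{sign}(g)$ on $T$ and zero elsewhere. By (11),
$$\lambda|T|/2\le\langle\eta w,\tilde\xi\rangle_n\le C\big(\sqrt{|T|}+\nu|T|\big)\|\tilde\xi\|_n.$$
By (i), the term containing $\nu|T|$ is at most $\lambda|T|/4$. This gives the first two claims. It follows that $\nu|\tilde\alpha|_1\le(C/A)|\tilde\alpha|_2$. Then (10) gives $|\tilde\alpha|_*\le C\|\eta\tilde\alpha\|_n\le C\|\epsilon\|_n$.

(iii) Condition on $(\eta,\epsilon)$, which fixes $\tilde\xi$ and $T$. By independence, the vectors $\zeta$ and $Z^T\tilde\xi/n$ are sub-Gaussian with parameter at most $B\|\tilde\xi\|_n/\sqrt n$. So, with high probability, their sup-norms are at most $C\nu\|\tilde\xi\|_n$, and
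$$|\zeta_T|_2\le C\|\tilde\xi\|_n\big(\sqrt{|T|/n}+\nu\big).$$
The bound on $\Delta^T\tilde\xi$ follows by Hölder's inequality in case 3.4(a), and by the same conditional tail bound in case 3.4(b). Now apply (i) and (ii). $\square$

### 6.2 Theorem 3.1

For a solution $(\hat\beta,\hat\alpha)$, put
$$v=\hat\beta-\beta^*,\qquad u=\hat\alpha-\tilde\alpha,\qquad f=Xv+\hat\eta u=X^*v+\eta(u+v)-\Delta u.$$

**Lemma 6.3**: Assume the conditions of Lemma 6.2, and consider three cases:

- (I) program (4) with $\rho>1$;
- (II) program (4) with $\rho=1$;
- (III) program (4) with any fixed $\rho>0$ and the added constraint $\beta_{K^c}=0$.

Let $t=\sqrt{k_2}\lambda+\omega\sigma_\epsilon$ in cases I and III, and add $|\zeta_T|_2$ to $t$ in case II. With high probability, every solution satisfies
$$|u|_2+|v|_2+\|f\|_n\le Ct,\qquad|u|_1+|v|_1\le C\big\{(\sqrt{k_2}+\sigma_\epsilon/\lambda)\,t+t^2/\lambda\big\}.$$

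**Proof.** The point $(\beta^*,\tilde\alpha)$ is feasible and has residual $\tilde\xi+\Delta\tilde\alpha$. Comparing objective values gives
$$\tfrac12\|f\|_n^2\le\langle\tilde\xi+\Delta\tilde\alpha,f\rangle_n+\mu\big(|v_K|_1-|v_{K^c}|_1\big)+\lambda\big(|\tilde\alpha|_1-|\hat\alpha|_1\big).$$
Expand
$$\langle\tilde\xi,f\rangle_n=(\zeta+\lambda g)^Tv+\lambda g^Tu-\langle\tilde\xi,\Delta u\rangle_n.$$
The score and the penalty for the controls combine into a non-positive term:
$$g^Tu+|\tilde\alpha|_1-|\hat\alpha|_1=g^T\hat\alpha-|\hat\alpha|_1\le-\tfrac12|u_{T^c}|_1.$$
This is why the number of active controls carries no charge. By (11) and Lemma 6.2, the first-stage terms satisfy
$$\langle\Delta\tilde\alpha,f\rangle_n\le\tfrac14\|f\|_n^2+C\omega^2\sigma_\epsilon^2,$$
$$|\langle\tilde\xi,\Delta u\rangle_n|\le C\omega\nu\|\tilde\xi\|_n\big(\sqrt{|T|}\,|u|_2+|u_{T^c}|_1\big)\le C\omega\sigma_\epsilon|u|_2+\tfrac\lambda4|u_{T^c}|_1.$$
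Therefore
$$\tfrac14\|f\|_n^2+\tfrac\lambda4|u_{T^c}|_1\le V+C\omega\sigma_\epsilon\big(|u|_2+\omega\sigma_\epsilon\big),$$
where $V=(\zeta+\lambda g)^Tv+\mu(|v_K|_1-|v_{K^c}|_1)$.

Let $S=K\cup T$. The coordinates in $K$ contribute at most $C\sqrt{k_2}\lambda|v|_2$ to $V$. The others are handled with $|\zeta|_\infty\le C\lambda/A$:

- In case I, each $j\notin K$ contributes at most $-(\rho-1)\lambda|v_j|/2$.
- In case II, each $j\in T\setminus K$ contributes at most $\zeta_jv_j$, and each $j\notin S$ at most $-\lambda|v_j|/4$.
- In case III, they vanish.

Put $D=|u|_2+|v|_2$. In all three cases,
$$\|f\|_n^2+\lambda\big(|u_{S^c}|_1+|v_{S^c}|_1\big)\le Ct(D+t), \tag{12}$$
and hence
$$|u|_1+|v|_1\le\sqrt{|S|}\,D+Ct(D+t)/\lambda. \tag{13}$$

By (6) and Lemma 6.2, both $\nu\sqrt{|S|}$ and $\nu t/\lambda$ are at most $C/A$. In case II this uses $|\zeta_T|_2\le\sqrt{|T|}\,|\zeta|_\infty$. So $\nu(|u|_1+|v|_1)\le C(D+t)/A$. Apply (10) to $X^*v+\eta(u+v)=f+\Delta u$, and use (11) and (12):
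$$D\le C\sqrt{t(D+t)}+C(D+t)/A.$$
For large $A$ this forces $D\le Ct$. The remaining claims follow from (12), (13) and $\sqrt{|T|}\le C\sigma_\epsilon/\lambda$. $\square$

Theorem 3.1 follows from cases I and II, together with the bound on $|\zeta_T|_2$ in Lemma 6.2(iii). $\square$

### 6.3 Theorems 3.2–3.3

Both proofs profile out the controls. For $U\in\mathbb R^n$, let
$$\ell(U)=\min_a\ \tfrac12\|U-\hat\eta a\|_n^2+\lambda|a|_1.$$

**Lemma 6.4**: Let $\|\cdot\|$ be a norm on $\mathbb R^p$ and let $s>0$. If $\|\hat\beta-\beta^*\|>s$, then some $v$ with $\|v\|=s$ satisfies
$$\ell(\epsilon-\hat Xv)+(\mu-\lambda)|v|_1\le\ell(\epsilon)+2\mu\sqrt{k_2}\,|v|_2. \tag{14}$$

**Proof.** The function $P(v)=\ell(\epsilon-Xv)+\mu|\beta^*+v|_1$ is convex and is minimized at $\hat\beta-\beta^*$. So $P(v)\le P(0)$ for some $v$ of norm $s$. Since $X=\hat X+\hat\eta$, replacing $a$ by $a+v$ shows that $\ell(\epsilon-\hat Xv)\le\ell(\epsilon-Xv)+\lambda|v|_1$. Finally, $|\beta^*+v|_1-|\beta^*|_1\ge|v|_1-2\sqrt{k_2}|v|_2$. $\square$

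In the next two proofs, $M\ge1$ is a large constant chosen before $A$. The constants $C$ do not depend on it.

**Proof of Theorem 3.2.** Rescale so that $\sigma_\epsilon=1$. Put $t=\sqrt{k_2}\lambda+\omega$ and $s=Mt$. Note that $\nu/\lambda\le1/A$ and $\nu t/\lambda\le2/A$.

*Step 1: a Gaussian decomposition.* The rows of $\Delta$ have covariance at most $B^2\omega^2I$ and are independent of $\eta$. Hence $\mathrm{cov}(\hat\eta_i)\succeq I/B$, and $\mathrm{cov}(\hat x_i,\hat\eta_i)$ has spectral norm at most $C\omega$.

Write $\hat X=F+W$, where the rows of $F$ are $\mathbb E(\hat x_i\mid\hat\eta_i)$. These rows have covariance at most $C\omega^2I$. The matrix $W$ is independent of $(\hat\eta,\xi)$, and its row covariance $\Sigma_W$ has eigenvalues in $[c,C]$.

Also write $\epsilon=\epsilon'+b$, with $\epsilon'=\hat\eta\alpha^*+\xi$ and $b=\Delta\alpha^*$. Since $|\alpha^*|_2^2\le B$, Lemma 6.1 gives, with high probability and for all $v$,
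$$\|b\|_n\le C\omega,\quad\|\epsilon'\|_n\le C,\quad\|Fv\|_n\le C\omega|v|_*,\quad\|Wv\|_n\le C|v|_*. \tag{15}$$

*Step 2: a large error implies a flat direction.* Let $R(U)$ be the residual of the Lasso defining $\ell(U)$, and let $H(U)=U-R(U)$. Because $R$ is the projection onto a convex set containing zero, both maps are 1-Lipschitz and vanish at zero. Also, $\nabla\ell=R/n$.

Let $a_0$ attain $\ell(\epsilon')$, and put $r_0=R(\epsilon')$ and $g_0=\hat\eta^Tr_0/(n\lambda)$. Define $\Psi\ge0$ by
$$\begin{aligned}\Psi(h)^2&=2\big\{\ell(\epsilon'+h)-\ell(\epsilon')-\langle r_0,h\rangle_n\big\}\\&=\min_a\big\{\|h-\hat\eta(a-a_0)\|_n^2+2\lambda(|a|_1-g_0^Ta)\big\}.\end{aligned}$$
The second line follows by expanding the square. Since $|a|_1\ge g_0^Ta$, it shows that $\Psi$ is 1-Lipschitz for $\|\cdot\|_n$. Moreover, $\Psi(0)=0$, and $\Psi$ is determined by $(\hat\eta,\xi)$.

Put $|v|_W=(v^T\Sigma_Wv)^{1/2}$, and suppose that $|\hat\beta-\beta^*|_W>s$. By Lemma 6.4, some $v$ with $|v|_W=s$ satisfies
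$$\tfrac12\Psi(b-\hat Xv)^2+(\mu-\lambda)|v|_1\le\tfrac12\Psi(b)^2+\langle r_0,Wv+Fv\rangle_n+2\mu\sqrt{k_2}|v|_2.$$
By independence, $|W^Tr_0/n|_\infty\le C\nu$ with high probability. Together with (15) and $\nu\le\lambda/A$, this yields
$$\Psi(b-\hat Xv)^2+\lambda|v|_1\le Cts.$$
Thus $v$ belongs to the non-random set $\mathcal V=\{v:|v|_W=s,\ \nu|v|_1\le Cs/A\}$. For large $M$ and $A$,
$$\Psi(-Wv)\le\Psi(b-\hat Xv)+\|b\|_n+\|Fv\|_n\le Cs\big(M^{-1/2}+\omega\big)<s/10. \tag{16}$$
It remains to show that, with high probability, no $v\in\mathcal V$ satisfies (16).

*Step 3: degrees of freedom.* Let $\gamma\sim N(0,I_n)$ be independent of the data. Fix $x\in(0,s]$ and write
$$U=\epsilon'+x\gamma=\hat\eta\alpha^*+\varsigma\gamma',\qquad\varsigma^2=\sigma(\xi_i)^2+x^2\ge B^{-2}.$$
Here $\gamma'\sim N(0,I_n)$ is independent of $\hat\eta$, and $\mathbb EU_i^2\le C\varsigma^2$.

We have $H(U)=\hat\eta a$ with $\lambda|a|_1\le\|U\|_n^2/2$. With high probability, $\|U\|_n\le C\varsigma$ and $|\hat\eta^T\gamma'/n|_\infty\le C\nu$. On this event,
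$$\frac{\gamma'^TH(U)}{n\varsigma}\le\frac{C\nu\varsigma}\lambda\le\frac{CM}A\le\frac14.$$

The second-order Stein formula (Bellec and Zhang, 2021, Theorem 2.1) states that, for Lipschitz $\Phi:\mathbb R^n\to\mathbb R^n$,
$$\mathbb E\big(\gamma'^T\Phi(\gamma')-\operatorname{div}\Phi(\gamma')\big)^2=\mathbb E\big[|\Phi(\gamma')|_2^2+\operatorname{tr}\{(\nabla\Phi(\gamma'))^2\}\big].$$
Apply it, given $\hat\eta$, to the 1-Lipschitz map $\Phi(\gamma')=H(U)/\varsigma$. After averaging over $\hat\eta$, the right side is at most $\mathbb E|U|_2^2/\varsigma^2+n\le Cn$. Chebyshev's inequality gives, uniformly in $x$,
$$\mathbb P\big\{\operatorname{div}H(\epsilon'+x\gamma)>n/2\big\}\le C/n. \tag{17}$$

*Step 4: curvature.* Integrating $\nabla\ell$ along a segment and using Stein's identity,
$$\mathbb E_\gamma\Psi(s\gamma)^2=2\int_0^sx\,\mathbb E_\gamma\Big[1-\frac{\operatorname{div}H(\epsilon'+x\gamma)}n\Big]dx\ge\frac{s^2}2(1-Y),$$
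where
$$Y=\frac2{s^2}\int_0^sx\,\mathbb P_\gamma\big\{\operatorname{div}H(\epsilon'+x\gamma)>n/2\big\}\,dx.$$
The inequality uses $\operatorname{div}H\le n$. By (17) and Markov's inequality, $Y\le1/2$ with high probability. Fix such a value of $(\hat\eta,\xi)$.

The map $\gamma\mapsto\Psi(s\gamma)$ is $(s/\sqrt n)$-Lipschitz, so its variance is at most $s^2/n$. Its second moment is at least $s^2/4$, so its mean is at least $0.4s$. Gaussian concentration gives
$$\mathbb P_\gamma\{\Psi(s\gamma)<s/5\}\le e^{-n/50}.$$
For each $v\in\mathcal V$, the vector $-Wv$ has the law of $s\gamma$, independently of $(\hat\eta,\xi)$.

By Sudakov's inequality, an $\varepsilon$-separated subset of an $l_1$-ball of radius $R_1$ has log-cardinality at most $CR_1^2\log(2p)/\varepsilon^2$. Hence $\mathcal V$ contains an $(s/\sqrt A)$-net, in the $l_2$-norm, with at most $e^{Cn/A}$ points. For large $A$, with high probability, $\Psi(-Wv)\ge s/5$ on the whole net. By (15), moving to the nearest net point changes $\Psi(-Wv)$ by at most $Cs/\sqrt A\le s/10$. This contradicts (16). Therefore $|\hat\beta-\beta^*|_W\le Mt$. $\square$

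**Proof of Theorem 3.3.** Lemma 6.1, Assumption 1.1 and the Cauchy–Schwarz inequality give, with high probability and for all $v$,
$$|\hat X^T\hat\eta/n|_\infty\le C\delta,\qquad|\hat X^T\epsilon/n|_\infty\le C\delta\sigma_\epsilon,\qquad|v|_2\le C\big(\|\hat Xv\|_n+\delta|v|_1\big).$$
Put $s=M\sqrt{k_2}\lambda$. Suppose that some $v$ with $|v|_2=s$ satisfies (14), and let $a$ attain $\ell(\epsilon-\hat Xv)$.

Using $\ell(\epsilon)\le\|\epsilon\|_n^2/2$ in (14) gives $|a|_1\le C(\sigma_\epsilon^2/\lambda+Mk_2\lambda)$. Using instead $\ell(\epsilon)\le\|\epsilon-\hat\eta a\|_n^2/2+\lambda|a|_1$ gives
$$\tfrac12\|\hat Xv\|_n^2+(\mu-\lambda)|v|_1\le\langle\hat Xv,\epsilon-\hat\eta a\rangle_n+2\mu\sqrt{k_2}\,s.$$
The inner product is at most $C\delta(\sigma_\epsilon+|a|_1)|v|_1\le C(M/A)\lambda|v|_1$, which can be absorbed on the left. Thus $\|\hat Xv\|_n^2\le Cs^2/M$ and $|v|_1\le C\sqrt{k_2}\,s$.

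It follows that $s\le Cs(M^{-1/2}+1/A)$, which is false for large $M$ and $A$. Lemma 6.4 completes the proof. $\square$

### 6.4 Theorems 3.4–3.5

The argument uses the primal-dual witness method of Wainwright (2009), with only $\beta$ restricted. Let $(\hat\beta,\hat\alpha)$ solve the program in case III of Lemma 6.3, with residual $r$. Its optimality conditions are
$$X_K^Tr/n=\mu s_K^\beta,\qquad\hat\eta^Tr/n=\lambda s^\alpha,$$
where $s_K^\beta$ and $s^\alpha$ are subgradients of the $l_1$-norm at $\hat\beta_K$ and $\hat\alpha$.

**Lemma 6.5**: Under Assumptions 1.1 and 3.1–3.5 and condition (9), for any fixed $\rho>0$, with high probability every such solution satisfies
$$\big|\Sigma_{KK}v_K+\mu s_K^\beta-\lambda s_K^\alpha\big|_\infty\le C\lambda/A, \tag{18}$$
$$\big|X_{K^c}^Tr/n-\Gamma(\mu s_K^\beta-\lambda s_K^\alpha)-\lambda s^\alpha_{K^c}\big|_\infty\le C\lambda/A. \tag{19}$$

**Proof.** Condition (9) implies (6) with $m=0$, and $t\le2\sqrt{k_2}\lambda$. Lemmas 6.2 and 6.3 give
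$$\nu(|u|_1+|v|_1)\le C\nu\big(k_2\lambda+\sqrt{k_2}\,\sigma_\epsilon\big)\le C\lambda/A,$$
$$\omega\big(|\hat\alpha|_*+\|r\|_n\big)\le C\omega\big(\sigma_\epsilon+\sqrt{k_2}\,\lambda\big)\le C\lambda/A.$$
Since $r=\tilde\xi-X^*v-\eta(u+v)+\Delta\hat\alpha$, the vector $e=\hat X^Tr/n+\Sigma v$ equals
$$\zeta-\Big(\frac{X^{*T}X^*}n-\Sigma\Big)v-\frac{X^{*T}\eta}n(u+v)+\frac{X^{*T}\Delta\hat\alpha}n+\frac{\Delta^Tr}n.$$
Each term has sup-norm at most $C\lambda/A$. For the first, use Lemma 6.2(iii). For the next two, use Lemma 6.1(i). For the last two, use (11) and the Cauchy–Schwarz inequality.

Because $\hat X=X-\hat\eta$, the vector in (18) is $e_K$. Because $v_{K^c}=0$, the vector in (19) is $e_{K^c}-\Gamma e_K$. $\square$

**Proof of Theorem 3.4.** By (19) and $\phi\rho>2-\phi$,
$$|X_{K^c}^Tr/n|_\infty\le(1-\phi)(\mu+\lambda)+\lambda+C\lambda/A<\mu.$$
So the restricted solution solves (4). All solutions of (4) share its residual, and the strict inequality forces them to vanish on $K^c$. This proves (a). Every solution therefore solves the restricted program, so (18) gives (b). Part (c) follows. $\square$

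**Proof of Theorem 3.5.** Choose $j\in K^c$ with $\sum_{l\in K}|\Gamma_{jl}|=1-\phi$. Choose signs $s_l$ with $\Gamma_{jl}s_l=|\Gamma_{jl}|$. Let $b=(|K|+1)^{-1/2}$. Set $\alpha^*_K=-bs$ and $\alpha_j^*=b$, with all other entries zero.

Since $\sigma_\epsilon\ge1$, with high probability $|\eta^T\xi/n|_\infty\le C\nu\le\lambda/2$. The ordinary basic inequality for (5) then shows that $h=\tilde\alpha-\alpha^*$ satisfies
$$\|\eta h\|_n^2+\lambda|h|_1\le4\lambda\sqrt{k_2+1}\,|h|_2.$$
With (10), this gives $|h|_2\le C\sqrt{k_2}\lambda$.

Suppose that a solution of (4) has the correct signs. It then solves the restricted program, with $s_K^\beta=s$. By Lemma 6.3 and $\lambda\le1/(Ak_2)$,
$$|\hat\alpha-\alpha^*|_2\le C\sqrt{k_2}\lambda<b.$$
Thus $s_K^\alpha=-s$ and $s_j^\alpha=1$. Now (19) and $\phi\rho<2-\phi$ give
$$\langle X_j,r\rangle_n\ge(1-\phi)(\mu+\lambda)+\lambda-C\lambda/A>\mu.$$
This contradicts optimality. $\square$

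### 6.5 Theorem 4.1

Let $Q=K\cup\mathcal N$ and $\tau=\sqrt{N/n}$. The *reduced program* is (4) with only the regressors and residuals indexed by $Q$.

**Lemma 6.6**: In $\mathcal D(k,N)$, suppose that $1\le k\le N$, that $\nu\sqrt N\le1/A$, and that Assumption 3.4 holds with $\omega\le1/A$. There is a constant $c_0\in(0,1)$ such that the following holds with probability at least $1-Ce^{-cN}-C/n$. For all $0<\mu\le\lambda$, every solution of the reduced program, with $v=\hat\beta-\beta^*$ and residual $r$, satisfies:

(i) $\|r\|_n\le C(1+\lambda\sqrt N)$;

(ii) if $\lambda\sqrt N\le c_0$, then $|v|_2\ge c\sqrt N\,(n^{-1/2}+\lambda-\mu)-C\omega$;

(iii) $|v|_2\ge\min\{1,\sqrt k\,\mu/3\}-C(\tau+\omega)$.

**Proof.** Restrict all matrices to the columns in $Q$, and note that $\tau\le1/A$. The matrix $G=[X^*,\eta,\xi]$ is standard Gaussian with at most $4N+1$ columns. With probability at least $1-2e^{-N}$, the spectral norm of $G^TG/n-I$ is at most $C\tau$. In particular, $\|\xi\|_n\ge1/2$, and the vectors $\chi=X^{*T}\xi/n$ and $\chi'=\eta^T\xi/n$ have $l_2$-norm at most $C\tau$.

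Given $\xi$, the $\chi_j$ are independent $N(0,\|\xi\|_n^2/n)$. A standard normal variable exceeds $1/2$ with probability more than $0.3$. So, with probability at least $1-Ce^{-cN}$,
$$\chi_j\ge\frac1{4\sqrt n}\quad\text{for at least }N/4\text{ indices }j\in\mathcal N. \tag{20}$$
Also, (11) gives $\|\Delta a\|_n\le C\omega|a|_2$ for all $a\in\mathbb R^Q$.

Put $w=\hat\alpha-\alpha^*$ and $D=|v|_2+|w|_2$. Then
$$r=\xi-X^*v-\eta(v+w)+\Delta\hat\alpha,\qquad\|r\|_n\le C(1+D).$$
The optimality conditions are $\hat X^Tr/n=\mu s^\beta-\lambda s^\alpha$ and $\hat\eta^Tr/n=\lambda s^\alpha$. Substituting for $r$ gives
$$v=\chi-\mu s^\beta+\lambda s^\alpha+e,\qquad v+w=\chi'-\lambda s^\alpha+e', \tag{21}$$
where
$$|e|_2+|e'|_2\le C\{\tau D+\omega(1+D)\}.$$
Taking norms in (21) gives $D\le C(\lambda\sqrt N+\tau+\omega)$. This proves (i).

For (ii), take $A\ge1/c_0$, so that $D\le Cc_0$. At most $ND^2$ indices $j\in\mathcal N$ have $\hat\alpha_j\le0$, and $ND^2\le N/8$ for small $c_0$. By (20) and (21), at least $N/8$ indices therefore satisfy
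$$v_j-e_j\ge\frac1{4\sqrt n}+\lambda-\mu.$$
Since $|e|_2\le C(c_0\tau+\omega)$, claim (ii) follows for small $c_0$.

For (iii), we may assume $|v|_2<1$. Then $s_j^\beta=1$ for all $j\in K$. The second equation of (21) reads
$$\hat\alpha+\lambda s^\alpha=\alpha^*-v+\chi'+e'.$$
Each $|\hat\alpha_j|$ is at most the absolute value of the $j$th entry of the right side. Hence $D\le4+C(\tau+\omega)(1+D)$, so $D\le5$. Since $\alpha_K^*=0$, it also follows that $|\hat\alpha_K|_2\le|v|_2+C(\tau+\omega)$. Adding the two equations of (21) on $K$ gives
$$\sqrt k\,\mu\le2|v|_2+|\hat\alpha_K|_2+C(\tau+\omega)\le3|v|_2+C(\tau+\omega).\qquad\square$$

**Lemma 6.7**: Assume the conditions of Lemma 6.6 and the first-stage condition of Theorem 4.1, and fix $\rho\in(0,1]$. With probability at least $1-Ce^{-cN}-C/n$, for all $\lambda\ge A\nu$, every solution of (4) is supported on $Q$ in both blocks and solves the reduced program.

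**Proof.** Let $r_\lambda$ be the residual of the reduced program. It is independent of $(Z_j,\eta_j)_{j\notin Q}$. By Lemma 6.6(i), $\nu\|r_\lambda\|_n/\lambda\le C/A$ for $\lambda\ge A\nu$.

Take a grid of mesh $1/n$ for $1/\lambda\in(0,1/(A\nu)]$. It has at most $n^2$ points. Conditional Gaussian tail bounds and a union bound give, at all grid points,
$$\max_{j\notin Q}\big\{|\langle X_j,r_\lambda/\lambda\rangle_n|+|\langle\hat\eta_j,r_\lambda/\lambda\rangle_n|\big\}\le C/A.$$
The term $\Delta_j$ in $\hat\eta_j$ is treated as in Lemma 6.2(iii).

The vector $r_\lambda/\lambda$ is the projection of $y/\lambda$ onto a polytope that does not depend on $\lambda$. It is therefore $\|y\|_n$-Lipschitz in $1/\lambda$. With high probability, $\|y\|_n\le C\sqrt n$ and $\max_j(\|X_j\|_n+\|\hat\eta_j\|_n)\le C$. So the displayed bound extends to all $\lambda\ge A\nu$.

Once $C/A<\rho$, the reduced solution is optimal for (4), and all constraints outside $Q$ are slack. $\square$

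**Proof of Theorem 4.1.** By Lemma 6.7, it suffices to treat the reduced program.

(a) Put $h=(k_2/n)^{1/4}$ and $N=\lceil\varepsilon\sqrt{k_2n}\,\rceil$, where $\varepsilon\le1/2$ is a small constant. For large $A$, we have $k_2\le N\le2\varepsilon\sqrt{k_2n}$ and $\nu\sqrt N\le1/A$. In particular, $\sqrt\varepsilon\,h\le\tau\le\sqrt{2\varepsilon}\,h$.

If $\lambda\sqrt N\le c_0$, Lemma 6.6(ii) gives $|v|_2\ge c\sqrt\varepsilon\,h-C\omega$. Otherwise, Lemma 6.6(iii) gives
$$|v|_2\ge\min\Big\{1,\frac{\rho c_0h}{3\sqrt{2\varepsilon}}\Big\}-C\sqrt\varepsilon\,h-C\omega.$$
For small $\varepsilon$, this is at least $h/2-C\omega$. Finally, $e^{-cN}\le C/n$.

(b) Fix $N_0$ so large that the failure probability in Lemmas 6.6 and 6.7 is at most $0.1$ for all $N\ge N_0$ and large $n$.

If $\lambda\le c_0/\sqrt{N_0}$, take $N=\lfloor c_0^2/\lambda^2\rfloor$. Then $\nu\sqrt N\le1/A$ and $c_0/2\le\lambda\sqrt N\le c_0$. Lemma 6.6(ii) gives $|v|_2\ge c(1-\rho)-C/A$.

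If $\lambda>c_0/\sqrt{N_0}$, take $N=N_0$, which is admissible because $\nu\le A^{-2}$. Lemma 6.6(iii) gives $|v|_2\ge\rho c_0/(3\sqrt{N_0})-C/A$.

For large $A$, both bounds are positive constants. $\square$
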